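# Fixed quantizers identify reversible diffusions in every dimension, up to coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stationary reversible elliptic diffusion on $\mathbb R^d$, with smooth bounded diffusion matrix and locally Lipschitz drift, which is sampled at a fixed interval and then quantized. We prove that the law of the signs of the $d$ coordinates determines the diffusion within this class, up to a change of coordinates preserving the orthants. Neither genericity nor analyticity is assumed. For isotropic noise and $d\ge2$, drift and state-dependent volatility are both determined up to a single rescaling of space.

One bit per observation is also enough. An explicit binary quantizer identifies every such diffusion up to coordinates. For each complete smooth metric on a connected manifold of dimension at least two, so does an open dense family of smooth bounded domains.

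For gradient diffusions with unit diffusion matrix, Lipschitz drift and a spectral gap, these data yield a consistent nonparametric estimator. With a fixed number of cells, the minimax error over a smoothness ball cannot decay faster than a power of $1/\log n$.

*Key words and phrases.* Boundary control method, hidden Markov model, identifiability, low-frequency data, one-bit quantization, variable length Markov chain.

## 1 Introduction

Partitioning methods for nonlinear time series replace an observation in $\mathbb R^d$ by the label of a cell. Bühlmann (1999) proposed to exploit the dynamics of these labels by modelling them as a variable length Markov chain (VLMC). The resulting quantized VLMC's approximate every stationary process weakly. However, the approximation refines the quantizer indefinitely, and the asymptotic theory assumes a 'correct' quantizer, whose labels form a VLMC of finite order. This leaves open what the labels tell us about a process outside the model when the quantizer is kept fixed.

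For independent data, $N$ cells give $N-1$ numbers. A time series gives the probabilities of all finite words. We show that for reversible diffusions these probabilities can carry the whole nonparametric model, in any dimension and for $N$ as small as two. The result covers every product of scalar threshold quantizers, which is the multivariate scheme of Bühlmann (1999). It rests on two facts.

1. By reversibility, word probabilities are mixed moments of self-adjoint operators, namely the transition operator and the indicators of the cells. They therefore determine the expectation of every operator in the weakly closed algebra which these generate.
2. This algebra contains the wave propagator of the diffusion. Since waves started in a cell fill exactly its metric neighbourhoods, the algebra also contains the *distance* to each cell.

Thus the law of the labels determines the joint law of many real-valued processes which were never observed. It remains a geometric problem to show that these separate the states.

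For unquantized low-frequency data, identification and estimation of diffusions are treated by Hansen et al. (1998), Gobet et al. (2004) and Nickl (2024). Signs determine the correlations of a centred Gaussian series, cf. Kedem (1980). For a scalar diffusion in continuous time, recovery from excursion lengths belongs to Krein's theory of strings, cf. Kotani & Watanabe (1982); our main concern is $d\ge2$. Nonparametric identification of hidden Markov models is known for finitely many states (Alexandrovich et al., 2016) and for additive observation noise (Gassiat et al., 2020). Gross (2024) recovers a subset of a torus when the motion is known. Reconstruction from a real-valued scalar record goes back to Takens (1981) for deterministic systems; for recent stochastic work see Garcia et al. (2026) and Assaad (2026). We know of no earlier nonparametric identification of multivariate diffusions from a fixed deterministic quantizer.

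Fact 1 is a Hilbert space form of the linear algebra used for finite hidden chains, cf. Ito et al. (1992). The wave argument in fact 2 is the basic lemma of the boundary control method (Belishev & Kurylev, 1992) and depends on Tataru (1995). That method normally starts from measurements at known points of a boundary or an open set, cf. Helin et al. (2018), which we do not have. The closest work is Belishev (2013), who recovers a generic compact manifold from a unitary copy of its minimal Laplacian by iterating metric neighbourhoods. Our separating quantizers are modelled on his 'simple manifolds'.

Section 2 introduces the model and the general theorem, and section 3 exhibits the identifying quantizers. Estimation is the subject of section 4 and the number of cells that of section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 The quantized diffusion model

### 2.1 Reversible diffusions

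Our main example is the stationary solution of
$$
dY_t=(\operatorname{div}a-a\nabla U)(Y_t)\,dt+\{2a(Y_t)\}^{1/2}dW_t,\qquad Y_t\in\mathbb R^d. \tag{2.1}
$$
Here $a$ is smooth, bounded and positive definite, $\nabla U$ is locally Lipschitz, and $e^{-U}$ is the stationary probability density. With the metric $g=a^{-1}$, this is a special case of the following set-up, in which the state space may also be unknown.

**(A)** $(M,g)$ is a connected, complete, smooth Riemannian manifold without boundary, of dimension $d\ge1$. The measure $\mu=e^{-V}\mathrm{vol}_g$ is a probability, and $\nabla V$ is locally Lipschitz. The quantizer $q:M\to\mathcal X=\{0,\dots,N-1\}$, $N\ge2$, is measurable. The interiors $I_x$ of the sets $\{q=x\}$, called cells, are nonempty and have a union of full measure.

Let $(Y_t)$ be the stationary diffusion with generator $L=\Delta_g-\nabla V\cdot\nabla$ and marginal law $\mu$. For a fixed $\delta>0$ we observe
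$$
X_k=q(Y_{k\delta}),\qquad k\in\mathbb Z.
$$
We write $p(w)=\mathbb P[X_1\cdots X_{|w|}=w]$ for a word $w$. Models which are compared always share $\delta$ and $\mathcal X$.

### 2.2 Separating quantizers

Put $D_x=\operatorname{dist}(\cdot,I_x)$. For continuous $f$ and $s>0$, put
$$
f^s(y)=\max\{f(z);\ \operatorname{dist}(y,z)\le s\}.
$$

**Definition 2.1** Let $\mathcal F$ be the class of functions obtained from $D_0,\dots,D_{N-1}$ by finitely many operations $f\mapsto f^s$ and $(f_1,\dots,f_k)\mapsto h(f_1,\dots,f_k)$, with $h$ continuous. The quantizer is called *separating* if $\mathcal F$ separates the points of $M$.

All functions in $\mathcal F$ are continuous, and the definition does not involve $V$. Some asymmetry of this kind is needed: if an isometry $\Phi$ preserves every cell, the labels cannot distinguish $V$ from $V\circ\Phi$.

### 2.3 Information in the quantized series

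**Theorem 2.1** *Let $(M,g,V,q)$ and $(M',g',V',q')$ satisfy (A), with dimensions $d$ and $d'$, and let $q$ be separating. The two quantized series have the same law if and only if there is a surjective $C^1$ Riemannian submersion $\Phi:M'\to M$ such that $q'=q\circ\Phi$ almost everywhere and $(\Phi(Y'_t))_t$ has the law of $(Y_t)_t$. In that case:*

*(i) $d'\ge d$;*

*(ii) $\Phi$ can be taken to be a smooth isometry if $q'$ is separating, or if $d'=d$ and $M$ is simply connected;*

*(iii) $V'=V$ if $(M',g',q')=(M,g,q)$.*

The second model is arbitrary. Every reversible diffusion as in (A) which explains the labels therefore contains the true one as a factor.

**Proposition 2.1** *Under (A), the matrix $(p(uv))_{u,v}$ indexed by words has infinite rank. In particular, $(X_k)$ is neither a VLMC of finite order nor a function of a finite Markov chain.*

So no quantizer in (A) is 'correct' for a diffusion. The information lost by quantization within one observation is found in the unbounded memory of the labels, when $q$ is separating.

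## 3 Identifying quantizers

### 3.1 Scalar quantization of the individual series

A *product quantizer* on $\mathbb R^d$ is $q(y)=(q_1(y_1),\dots,q_d(y_d))$, where each $q_j$ divides the line into intervals at finitely many thresholds, and at least one. The sign vector is an example.

**Theorem 3.1** *Every product quantizer is separating, for every complete smooth metric on $\mathbb R^d$.*

**Corollary 3.1** *Let $Y,Y'$ be two diffusions (2.1) whose labels under the same product quantizer have the same law. Let $c_j$ be a threshold of $q_j$ and $c=(c_1,\dots,c_d)$.*

*(i) $Y$ has the law of $\Phi(Y')$ for a diffeomorphism $\Phi$ of $\mathbb R^d$ preserving every cell.*

*(ii) If $a=a'$, then $U=U'$.*

*(iii) If $d\ge2$ and both $a,a'$ are scalar functions times the identity matrix, then $\Phi(y)=c+\lambda(y-c)$ for some $\lambda>0$. If moreover some $q_j$ has two thresholds, then $(a,U)=(a',U')$.*

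The ambiguity in (i) is unavoidable, since such a $\Phi$ leaves the labels unchanged. Part (iii) identifies conditional heteroscedasticity along with the drift. It has no analogue for $d=1$, where a change of coordinates keeps the noise isotropic.

Reversibility cannot simply be dropped. For $a=I$ in the plane, the drifts $-y+\theta(-y_2,y_1)$ with $\theta\in(2\pi/\delta)\mathbb Z$ all give the same sampled process.

### 3.2 One bit per observation

Let $e_1,\dots,e_d$ be the unit vectors, with indices read modulo $d$. Let $B_k$ be the open Euclidean ball with centre $2^{-k}e_k$ and radius $8^{-k^2}$, and put $A_*=\bigcup_{k\ge1}B_k$.

**Theorem 3.2** *The binary quantizer $1_{A_*}$ is separating, for every complete smooth metric on $\mathbb R^d$.*

Once the metric is given, no special construction is needed. Let $\mathcal D$ be the family of interiors $A$ of compact smooth $d$-dimensional submanifolds of $M$ with nonempty boundary. We give it the $C^\infty$ topology, in which nearby boundaries are normal graphs of small smooth functions over $\partial A$.

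**Theorem 3.3** *Let $(M,g)$ be as in (A), with $d\ge2$. Then $1_A$ is separating for all $A$ in an open dense subset of $\mathcal D$.*

For such $A$ and every $V$, Theorem 2.1 shows that the law of one binary sequence determines the manifold, metric, potential and domain up to isometry, among all models with separating quantizers.

### 3.3 Hidden coordinates

Now take $a=I$, so that $U=V$, and observe only the sign of the first coordinate. For $d\ge2$ this quantizer is not separating, but the drift can supply the missing asymmetry. Put
$$
Q=\tfrac14|\nabla V|^2-\tfrac12\Delta V. \tag{3.1}
$$

**(B)** For all distinct $y,z\in\mathbb R^{d-1}$, the function $s\mapsto Q(s,y)-Q(s,z)$ is not constant.

**Theorem 3.4** *Consider two models (2.1) with $a=I$ and potentials $V,V'\in C^2(\mathbb R^d)$, where $V$ satisfies (B). If the sampled signs of their first coordinates have the same law, then $V'(s,y)=V(s,\Psi y)$ for an isometry $\Psi$ of $\mathbb R^{d-1}$.*

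**Example 3.1** Let $V(s,y)=\frac12(s^2+|y|^2)+\sum_jy_j\phi_j(s)+\text{const}$, with smooth nonzero $\phi_j\ge0$ having disjoint compact supports. Outside these supports, the difference in (B) equals $(|y|^2-|z|^2)/4$. At a maximum of $\phi_j$ it has the additional term $(y_j-z_j)(\phi_j-\phi_j'')/2$, and $\phi_j-\phi_j''>0$ there. Hence (B) holds, however weak the coupling. In contrast, for $V(s,y)=V_1(s)+V_2(y)$ the signs carry no information about $V_2$.

## 4 Asymptotic inference

**(C)** The model is (2.1) with $a=I$, the gradient $\nabla V$ is globally Lipschitz, and $L$ has a spectral gap. The quantizer is as in (A), known and separating.

Let $\mathcal V_k$ be the set of potentials with $\int e^{-V}=1$ for which $\operatorname{Lip}(\nabla V)$, $|V(0)|+|\nabla V(0)|$ and $\int|y|e^{-V}$ are all at most $k$. Let $\hat p_n(w)$ be the number of occurrences of $w$ in $X_1,\dots,X_n$, divided by $n$. These are the counts used for fitting a VLMC. Put
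$$
\|p-p'\|=\sum_w(2N)^{-|w|}|p(w)-p'(w)|.
$$
Take the least $k$ for which some $V\in\mathcal V_k$ has word probabilities $p_V$ with $\|p_V-\hat p_n\|\le n^{-1/4}$, and let $\hat V_n$ be such a $V$. If there is none, define $\hat V_n$ arbitrarily.

**Theorem 4.1** *Under (C), $\hat V_n\to V$ and $\nabla\hat V_n\to\nabla V$ in probability, uniformly on compact sets.*

In particular, a $d$-dimensional drift can be estimated consistently from a binary series, with quantizer and sampling interval both fixed.

## 5 Choice of the number of cells

Refinement of the quantizer is still needed for speed. For an integer $m\ge2$, let $\mathcal W_m$ consist of the normalized potentials $|y|^2/2+v(y)+\text{const}$, where $v$ is smooth, supported in $[0,1]^d$, and $\|v\|_{C^m}\le1$. Take $a=I$.

**Theorem 5.1** *There are $c>0$ and $n_0$, depending only on $d,m,\delta$, with the following property. For $n\ge n_0$, every measurable quantizer with $N\le n$ values, and every estimator $\hat V$ based on $X_1,\dots,X_n$,*
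$$
\sup_{V\in\mathcal W_m}\mathbb P_V\Big[\sup_{[0,1]^d}|\hat V-V|\ge c\,\{N(\log n)^{2d+1}\}^{-m/d}\Big]\ge\frac14 .
$$

Piecewise polynomials on $N$ cubes have approximation error of order $N^{-m/d}$. In this sense, dependence multiplies the effective number of cells by at most a power of $\log n$, and a polynomial rate requires polynomially many cells. The proof uses a counting idea of Mandache (2001).

## 6 Conclusions

For reversible diffusions, modelling the dynamics of a fixed separating partition loses nothing at the level of identification, apart from the choice of coordinates. The number of cells governs accuracy, as in Theorem 5.1, and need not grow for consistency.

We have not obtained an upper rate of convergence, and the estimator of section 4 is not meant as a practical algorithm. The proofs use both reversibility and the locality of the generator. They do not cover general discrete-time nonlinear autoregressions.

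## Appendix

We use three known facts, valid under (A), with $Q$ as in (3.1).

**(F1)** Multiplication by $e^{-V/2}$ carries $-L$ to the nonnegative operator $H=-\Delta_g+Q$ on $L^2(\mathrm{vol}_g)$. Since $Q$ is locally bounded and $g$ is complete, $H$ is essentially self-adjoint on $C_c^\infty$ (Shubin, 2001). By elliptic regularity, its domain lies in $W^{2,2}_{\rm loc}$.

**(F2)** If $\phi\in L^2(\mu)$ vanishes outside $O$, then $\cos(t\sqrt{-L})\phi$ vanishes where $\operatorname{dist}(\cdot,O)>|t|$, cf. Sikora (2004).

**(F3)** Let $O$ be open, and let $v\in W^{2,2}_{\rm loc}$ solve $(\partial_t^2-\Delta_g+Q)v=0$ on $(-s,s)\times M$. If $v=0$ on $(-s,s)\times O$, then $v(t,y)=0$ where $\operatorname{dist}(y,O)<s-|t|$. This is due to Tataru (1995), cf. Laurent & Léautaud (2023, section 3).

### Proof of Theorem 2.1

The 'if' part is immediate. Assume that the quantized series have the same law.

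*Step 1. The two models agree on an algebra.* Regard the complex space $L^2(\mu)\oplus L^2(\mu')$ as a space of functions on the disjoint union $\bar M=M\sqcup M'$, whose components are at infinite distance. Put $\bar L=L\oplus L'$ and $K=e^{\delta\bar L}$, and let $P_x$ be multiplication by the indicator of $I_x\sqcup I'_x$. Let $\mathcal R$ be the von Neumann algebra generated by $K$ and the $P_x$. Define
$$
\omega(T)=\langle1_M,T1_M\rangle,\qquad\omega'(T)=\langle1_{M'},T1_{M'}\rangle .
$$
On $P_{x_1}KP_{x_2}\cdots KP_{x_k}$, both functionals equal $p(x_1\cdots x_k)$. The $P_x$ are mutually orthogonal projections with sum $I$, and $K=K^*$. Hence these products span a unital $*$-algebra which is weakly dense in $\mathcal R$, and
$$
\omega=\omega'\quad\text{on }\mathcal R. \tag{A.1}
$$
Since $\lambda\mapsto e^{\delta\lambda}$ is injective on the real line, $\mathcal R$ contains all bounded Borel functions of $\bar L$. In particular it contains $e^{t\bar L}$, $t\ge0$, and $C_t=\cos(t\sqrt{-\bar L})$.

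*Step 2. Neighbourhoods.* The Borel sets $E\subset\bar M$ for which multiplication by $1_E$ belongs to $\mathcal R$ form a $\sigma$-algebra $\mathcal S$. We claim that if $O\in\mathcal S$ is open, then $O^s=\{\operatorname{dist}(\cdot,O)<s\}$ belongs to $\mathcal S$. A von Neumann algebra contains the projection onto the closed span of the ranges of any family of its elements. So it suffices to prove
$$
\overline{\operatorname{span}}\{C_t\phi;\ |t|<s,\ \phi\in L^2(O)\}=L^2(O^s).
$$
The inclusion '$\subset$' is (F2). Let $u_0$ be orthogonal to the left side. Then $C_tu_0=0$ on $O$ for $|t|<s$. Convolve $t\mapsto C_tu_0$ with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. The result $u_\varepsilon$ is smooth in $t$ with values in the domain of $\bar L$, and solves $\partial_t^2u_\varepsilon=\bar Lu_\varepsilon$. By (F1) and (F3), applied on each component, $u_\varepsilon(0)=0$ on $O^{s-\varepsilon}$. Letting $\varepsilon\to0$ gives $u_0=0$ on $O^s$, which proves the claim.

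*Step 3. Functions.* A formula defining a member of $\mathcal F$ can be evaluated on both components of $\bar M$. The resulting continuous function is $\mathcal S$-measurable. This follows by induction from Step 2 and the identities
$$
\{D_x<s\}=(I_x\sqcup I'_x)^s,\qquad\{f^s>c\}=\{f>c\}^s.
$$
The complement of the diagonal in $M\times M$ is Lindelöf, so countably many formulas separate the points of $M$. If $q'$ is separating, include countably many which separate $M'$. We obtain a continuous $\mathcal S$-measurable map $\bar M\to\mathbb R^{\mathbb N}$, with restrictions $F$ and $F'$, such that $F$ is injective.

*Step 4. The factor map.* Apply (A.1) to alternating products of operators $e^{t\bar L}$ and bounded Borel functions of the label and of this map. It follows that
$$
(q(Y_t),F(Y_t))_t\quad\text{and}\quad(q'(Y'_t),F'(Y'_t))_t
$$
have the same finite-dimensional laws. As $M$ is $\sigma$-compact, $F(M)$ is Borel and $F^{-1}$ is Borel on it. Thus $\Phi=F^{-1}\circ F'$ is defined almost everywhere, $q'=q\circ\Phi$ almost everywhere, and $\Phi(Y')$ has the finite-dimensional laws of $Y$.

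*Step 5. Regularity.* The isometry $Z\phi=\phi\circ\Phi$ from $L^2(\mu)$ into $L^2(\mu')$ satisfies $\langle Z\phi,e^{tL'}Z\psi\rangle=\langle\phi,e^{tL}\psi\rangle$ for all $t\ge0$. Expanding $\|e^{tL'}Z\phi-Ze^{tL}\phi\|^2$ gives zero. Hence $L'Z\phi=ZL\phi$ for $\phi\in C_c^\infty(M)$.

Both $Z\phi$ and $ZL\phi$ are bounded. By elliptic regularity, $Z\phi\in W^{2,l}_{\rm loc}$ for all finite $l$, so it has a $C^1$ version. For real $\phi$, the identity $L(\phi^2)-2\phi L\phi=2|\nabla\phi|^2$ and its analogue on $M'$ give
$$
|\nabla Z\phi|^2=Z|\nabla\phi|^2. \tag{A.2}
$$
By completeness, there are $\chi_k\in C_c^\infty(M)$ with $\chi_k\to1$ pointwise and $|\nabla\chi_k|\le1/k$. The functions $Z\chi_k$ are $1/k$-Lipschitz and tend to one almost everywhere, hence locally uniformly. So near any point of $M'$, the map $\Phi$ takes almost all its values in a compact set. Embedding a neighbourhood of this set by finitely many functions in $C_c^\infty(M)$ shows that $\Phi$ has a $C^1$ version.

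Now (A.2) says that pulling back by $\Phi$ preserves the lengths of covectors. Thus $\Phi$ is a Riemannian submersion, which gives (i). The horizontal lift of a compactly supported smooth vector field on $M$ is continuous and bounded. By Peano's theorem and completeness, it has integral curves for all times, and these project to integral curves on $M$. Such curves connect any two points of $M$, so $\Phi$ is onto.

If $d'=d$, then $\Phi$ is a local isometry from a complete manifold, hence a smooth covering. It is bijective when $M$ is simply connected. If $q'$ is separating, then $F'=F\circ\Phi$ holds everywhere by continuity, so $\Phi$ is injective and $d'=d$. This proves (ii). In case (iii), $F'=F$, so $\Phi$ is the identity and $\mu'=\mu$. $\square$

### Proof of Proposition 2.1

Use the algebra of Steps 1–3 for a single model. For $w=x_1\cdots x_k$, put
$$
h_w=P_{x_1}K\cdots KP_{x_k}1. \tag{A.3}
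$$
The closed span of these vectors contains $\mathcal R1$, and hence every bounded continuous function of $D_0$. It has infinite dimension, because the range of $D_0$ is a nondegenerate interval. With $u^*$ the reversal of $u$, we have $p(u^*v)=\langle K^{1/2}h_u,K^{1/2}h_v\rangle$. Since $K^{1/2}$ is injective, this Gram matrix has infinite rank. For a function of a chain with $S$ states, conditioning on the last state in the first word bounds the rank by $S$. $\square$

### A geometric lemma

Write $y\sim z$ if $f(y)=f(z)$ for all $f\in\mathcal F$. A set is *saturated* if it is a union of equivalence classes.

**Lemma A.1**

*(i) If $y\sim z$, then for every $y_1$ there is $z_1\sim y_1$ with $\operatorname{dist}(z,z_1)\le\operatorname{dist}(y,y_1)$. Hence the distance to a saturated set is constant on classes.*

*(ii) If $u,v$ are $C^1$ and constant on classes in a saturated open set, then $\nabla u\cdot\nabla v$ is constant on classes there.*

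*(iii) If each point of some nonempty open set is a class, then $q$ is separating.*

*(iv) For linearly independent linear forms $\xi_1,\dots,\xi_d$ on $\mathbb R^d$, there is $\theta>0$ with the following property. If, on a convex open set, each real function $u_i$ is an infimum of $C^1$ functions with differentials within $\theta$ of $\xi_i$, then $(u_1,\dots,u_d)$ is injective there.*

*Proof.* (i) We may assume $s=\operatorname{dist}(y,y_1)>0$. For finitely many $f_i\in\mathcal F$, put $G=-\sum_i|f_i-f_i(y_1)|$. Then $G^s(z)=G^s(y)=0$, so $G$ has a zero in the closed ball of radius $s$ about $z$. By compactness of the ball, all such $G$ have a common zero $z_1$ in it.

(ii) By (i), $u$ has the same maximum over small balls of equal radius about equivalent points. Hence $|\nabla u|$ is constant on classes. Now polarize.

(iii) If $y\sim z$, then $\operatorname{dist}(y,\cdot)=\operatorname{dist}(z,\cdot)$ on the open set, by (i). Choose a point of it, other than $y$ and $z$, where this Lipschitz function is differentiable. Minimizing geodesics from there to $y$ and to $z$ have the same length, and both start along the negative gradient. Thus $y=z$.

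(iv) Each $u_i-\xi_i$ is $\theta$-Lipschitz. $\square$

### Proof of Theorem 3.1

Choose thresholds $c_j$ and put $c=(c_1,\dots,c_d)$. The distance to either half-space $\{\pm(y_j-c_j)>0\}$ is a minimum of functions $D_x$. So the signed distance $\rho_j$ to $\{y_j=c_j\}$ belongs to $\mathcal F$. It is smooth near $c$, and its differential at $c$ is a nonzero multiple of $dy_j$. Hence $(\rho_1,\dots,\rho_d)$ is injective near $c$.

The only common zero of the $\rho_j$ is $c$, so $\{c\}$ is a class. By Lemma A.1(i), metric balls about $c$ are saturated. Each point of a small such ball is therefore a class, and Lemma A.1(iii) applies. $\square$

### Proof of Corollary 3.1

Theorem 2.1(ii) gives an isometry $\Phi$ from $(a')^{-1}$ to $a^{-1}$ preserving the cells up to null sets. Each cell is the interior of its closure, so it is preserved exactly. This is (i), and (ii) is Theorem 2.1(iii).

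In case (iii), $\Phi$ is a conformal diffeomorphism of $\mathbb R^d$, hence a similarity. This is Liouville's theorem for $d\ge3$; for $d=2$ it holds because injective entire functions are affine. As $\Phi$ preserves each half-space $\{y_j>c_j\}$, it fixes $c$ and has trivial orthogonal part. A second threshold forces $\lambda=1$. $\square$

### Proof of Theorem 3.2

The closed balls $\bar B_k$ are disjoint and accumulate only at zero, and $\{D_0>0\}=A_*$. On compact sets, $g$ is comparable to the Euclidean metric. Thus $b_k=\max_{B_k}D_0$ is bounded above and below by constant multiples of $8^{-k^2}$. For large $k$, it therefore differs from every other $b_j$.

Suppose $y\in B_k$ and $y\sim z$. Then $z\in B_j$ for some $j$. By Lemma A.1(i), every point at distance less than $D_0(y)=D_0(z)$ from $y$ is equivalent to a point of $B_j$. So the points of $B_k$ with an equivalent point in $B_j$ form an open and closed subset, which must be all of $B_k$. Hence $b_k\le b_j$, and by symmetry $b_k=b_j$. It follows that $B_k$ is saturated for large $k$.

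The functions $\operatorname{dist}(\cdot,B_k)$ for large $k$, and their limit $\operatorname{dist}(\cdot,0)$, are thus constant on classes. Uniformly in $e\in\bar B_k$, the differential of $\operatorname{dist}(\cdot,e)$ at zero is $-g_0(e_k,\cdot)/|e_k|_{g_0}+o(1)$ as $k\to\infty$, where $g_0$ is the metric at zero. By Lemma A.1(iv), the distances to $d$ consecutive balls of large index are jointly injective near zero. Small metric balls about zero are saturated, so Lemma A.1(iii) applies. $\square$

### Proof of Theorem 3.3

Starting from any $A\in\mathcal D$, we make finitely many arbitrarily small changes and reach an interior point of the separating domains. Write $\Sigma=\partial A$, let $\nu$ be the inner unit normal, and let $\rho=D_0-D_1$ be the signed distance, positive in $A$. *Pushing by $w\ge0$* means replacing $\Sigma$ by $\{\exp_z(w(z)\nu(z));\ z\in\Sigma\}$.

*Step 1. Remove round components.* Call a component of $\Sigma$ round if it bounds a ball $B(o,R)\subset A$ with $R$ below the injectivity radius at $o$. Any open piece of it determines $o$ and $R$, since its inner normal geodesics first meet at $o$, at time $R$. After denting each round component on a small patch, we may assume there is none.

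Let $R=\max\rho$ be attained at $o$. Put $r=\operatorname{dist}(o,\cdot)$ and $T=\{z\in\Sigma;\ r(z)=R\}$. For $z\in T$ we have $o=\exp_z(R\nu(z))$. The geodesic from $o$ to $z$ remains minimizing slightly beyond $z$, because the $1$-Lipschitz function $\rho$ continues to decrease along it at unit speed. So $z$ is not a cut point, and $r$ is smooth near $T$.

If $T$ were open in $\Sigma$, the directions from $o$ to $T$ would form an open and closed subset of the unit sphere. That sphere is connected for $d\ge2$, so $T$ would be a round component. Hence $T$ is not open in $\Sigma$.

*Step 2. Make the centre unique.* Push by a small multiple $w$ of a smooth function which equals $r-R$ near $T$ and is positive off $T$. We can arrange $w\le(r-R)/2$. Then $B(o,R)$ stays inside the domain, and $T$ remains the contact set.

Suppose another ball $B(o',R)$ lies in the new domain. It touches the old boundary at some $z$, and contains the points $\exp_z(t\nu(z))$, $0<t\le R$. This forces $w(z)=0$, so $z\in T$ and $o'=o$.

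Rename the new domain $A$. Now $\{o\}=\{\rho=R\}$ is a class, so $r$ is constant on classes. This stays true under further pushes which avoid the closed ball $\bar B(o,R)$.

*Step 3. Choose reference points.* Fix $\eta>0$ so small that $r$ is smooth near $\{|\rho|\le2\eta,\ r\le R+2\eta\}$, and write $\Sigma_\eta=\Sigma\cap\{r<R+\eta\}$. Since $T$ is not open, there is a nonempty open part of $\Sigma_\eta$ on which $r>R$ and the tangential gradient $\nabla_\Sigma r$ is nonzero. In this part choose nearby points $z_0,\dots,z_{d-1}$ such that $\nu(z_0)$ and the directions from $z_0$ to $z_1,\dots,z_{d-1}$ are linearly independent.

By Lemma A.1(iv) in normal coordinates, there are balls $O_i=B(z_i,\varepsilon)$, with centres more than $3\varepsilon$ apart, and a neighbourhood $\mathcal U$ of $A$ such that
$$
(\rho',\operatorname{dist}(\cdot,E_1),\dots,\operatorname{dist}(\cdot,E_{d-1}))\ \text{ is injective on }O_0 \tag{A.4}
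$$
for the signed distance $\rho'$ of every domain in $\mathcal U$ and all nonempty $E_i\subset O_i$.

*Step 4. Mark the reference points.* Any prescribed neighbourhood of $A$ within $\mathcal U$ contains all pushes which are small in $C^{k-1}$, for some even $k\ge4$. For each domain considered below, put
$$
J=(\nabla r\cdot\nabla)^k\rho .
$$
This function is bounded on $\Sigma_\eta$. It is constant on classes there, by Lemma A.1(ii) applied repeatedly in $\{|\rho|<\eta',\ r<R+\eta\}$ with $\eta'$ small.

For $i=0,\dots,d-1$ in turn, push by
$$
w_i=\lambda_i\{r-r(z_i)\}^k\chi_i,
$$
where $\lambda_i>0$ and $\chi_i$ is a cutoff on $\Sigma$ at scale $\varepsilon_i$, equal to one near $z_i$. Then $\|w_i\|_{C^{k-1}}=O(\lambda_i\varepsilon_i)$.

Let $\pi$ be the nearest-point projection onto the boundary before the push. Near $z_i$, the new boundary is the zero set of $u=\rho-w_i\circ\pi$. At distance $\tau$ from $z_i$,
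$$
|\nabla u|^2=1+|\nabla(w_i\circ\pi)|^2=1+O(\tau^{2k-2}).
$$
So the new signed distance is $u+O(\tau^{2k-1})$, and has the same $k$-jet as $u$ at $z_i$. The push therefore changes $J(z_i)$ by
$$
-k!\,\lambda_i|\nabla_\Sigma r(z_i)|^{2k},
$$
whatever the value of $\varepsilon_i$. It does not change $J$ at boundary points outside the moved patch.

Choose $\lambda_i$ so large that $|J(z_i)|$ exceeds the previous supremum of $|J|$ over $\Sigma_\eta$. Then choose $\varepsilon_i$ so small that the patch lies in $O_i$, the push avoids $\bar B(o,R)$, and its $C^{k-1}$ norm is as small as required.

For the final domain, the class $\Gamma_i$ of $z_i$ lies in $\Sigma_\eta\cap\{J=J(z_i)\}$, and hence in $O_i\cup\dots\cup O_{d-1}$. We show $\Gamma_i\subset O_i$ by downward induction. If $\Gamma_i$ met $O_j$ for some $j>i$, Lemma A.1(i) would give $\operatorname{dist}(z_i,\Gamma_j)<\varepsilon$. This contradicts $\Gamma_j\subset O_j$.

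*Step 5. Stability.* The compact set $\{|\rho|\le1\}\setminus O_i$ is disjoint from $\Gamma_i$. So there is a finite sum $G_i=|\rho|+\sum_l|f_l-f_l(z_i)|$, with $f_l\in\mathcal F$, which vanishes at $z_i$ and is at least some $c\in(0,1)$ outside $O_i$.

Evaluate the same formula, with the same constants, for a nearby domain, and call the result $G_i'$. As this domain tends to the final one, $\rho'\to\rho$ uniformly and $G_i'\to G_i$ locally uniformly. Also $G_i'\ge|\rho'|$. For all sufficiently close domains, $E_i=\{G_i'<c/2\}$ is therefore a nonempty saturated open subset of $O_i$. By (A.4) and Lemma A.1(i), every point of $E_0$ is a class. Lemma A.1(iii) completes the proof. $\square$

### Proof of Theorem 3.4

We use $\mathcal R$ and $\mathcal S$ from the proof of Theorem 2.1. Apply the transformation (F1) on both components, which leaves multiplication operators unchanged. All operators below act on both components, with $Q'$ in place of $Q$ on the second.

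The coordinate $y_1$ is a signed distance, so $e^{i\xi y_1}\in\mathcal R$. Hence $\mathcal R$ contains the unitary group of
$$
T_\xi=(e^{-i\xi y_1}He^{i\xi y_1}-\xi^2)/(2\xi).
$$
On the common core $C_c^\infty$, we have $T_\xi=-i\partial_1+H/(2\xi)\to-i\partial_1$ as $\xi\to\infty$. The unitary groups then converge strongly (Reed & Simon, 1980, Theorems VIII.21 and VIII.25). So $\mathcal R$ contains the translations along $e_1$, and hence the unitary group of $H_s=-\Delta+Q(\cdot+se_1)$.

On $C_c^\infty$, the difference $H_s-H$ is multiplication by $Q_s=Q(\cdot+se_1)-Q$, and is essentially self-adjoint. Trotter's formula (ibid., Theorem VIII.31) gives the strong limit
$$
e^{itQ_s}=\lim_{l\to\infty}(e^{itH_s/l}e^{-itH/l})^l\in\mathcal R .
$$
Thus $Q_s$ is $\mathcal S$-measurable. By (B), the continuous functions $y_1$ and $Q_s$, $s\in\mathbb Q$, separate the points of the first component. Use them as the map $F$ in Steps 4 and 5 of the proof of Theorem 2.1. We obtain a Euclidean isometry $\Phi$ which preserves $y_1$ and satisfies $V'=V\circ\Phi$. $\square$

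### Proof of Theorem 4.1

The sets $\mathcal V_k$ are increasing. They are compact in $C^1_{\rm loc}$ by the Arzelà–Ascoli theorem, tightness and Fatou's lemma.

Let $V_j\to V$ in $\mathcal V_k$. The stationary densities converge in $L^1$, so we can couple the diffusions with the same Brownian motion and with starting points equal with probability tending to one. By Gronwall's inequality, the paths converge in probability on bounded time intervals. The sampled limit path lies in the open cells almost surely, so $\|p_{V_j}-p_V\|\to0$. By Theorem 2.1(iii), $V\mapsto p_V$ is thus a continuous injection on $\mathcal V_k$, and its inverse is continuous.

For the true $V$, the spectral gap bounds the variance of $\min(|Y_0|,l)$ uniformly in $l$. Hence $\mathbb E|Y_0|<\infty$, and $V\in\mathcal V_{k_0}$ for some $k_0$. The gap also makes the covariance of two occurrences of a word decay exponentially in the distance between them. Therefore
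$$
\mathbb E|\hat p_n(w)-p_V(w)|\le|w|/n+C(|w|/n)^{1/2},
$$
and $\mathbb E\|\hat p_n-p_V\|=O(n^{-1/2})$. With probability tending to one, $\hat V_n\in\mathcal V_{k_0}$ and $\|p_{\hat V_n}-p_V\|\le2n^{-1/4}$. Continuity of the inverse gives the result. $\square$

### Proof of Theorem 5.1

Constants depend only on $d,m,\delta$. By the min-max principle, the eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $-L$ are at least $e^{-2}$ times those of the Ornstein–Uhlenbeck operator. So $\lambda_j\ge cj^{1/d}$, and $K^{1/2}=e^{\delta L/2}$ has Hilbert–Schmidt norm at most some $C_0\ge1$, uniformly on $\mathcal W_m$.

Let $P_x$ be multiplication by $1_{[q=x]}$. Put $S_x=K^{1/2}P_xK^{1/2}$ and $S_w=S_{x_1}\cdots S_{x_l}$ for $w=x_1\cdots x_l$. Then $p(w)=\langle1,S_w1\rangle$ and $S_w1=K^{1/2}h_w$, with $h_w$ as in (A.3). The $h_w$ of a given length are nonnegative and sum to one. Writing $\kappa$ for the kernel of $K^{1/2}$, we get
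$$
\sum_{|w|=l}\|S_w1\|\le\int\|\kappa(\cdot,y)\|_{L^2(\mu)}\,\mu(dy)\le C_0 .
$$
Represent each model on $\ell^2$, using a real orthonormal eigenbasis in increasing order whose first vector is $1$. Telescoping the products gives, for any two models,
$$
\sum_{|w|=n}|p(w)-p'(w)|\le nC_0^2\sum_x\|S_x-S'_x\|. \tag{A.5}
$$

Truncating $S_x$ to its first $b$ rows and columns changes it by at most $2e^{-\delta\lambda_b/2}\le n^{-3}$, for $b=\lceil C(\log n)^d\rceil$. Round the remaining entries, which lie in $[-1,1]$, to a grid of mesh $n^{-3}/b$. There are at most $\exp\{CN(\log n)^{2d+1}\}$ resulting patterns. For two models with the same pattern, the right side of (A.5) is at most $3C_0^2/n$.

Divide $[0,1]^d$ into $h^{-d}$ cubes of side $h$. Placing or omitting a smooth bump of height $ch^m$ in each cube gives $2^{h^{-d}}$ members of $\mathcal W_m$. The difference of any two has oscillation at least $ch^m$ on $[0,1]^d$, so their uniform distance there is at least $ch^m/2$.

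Take $h^{-d}$ of order $N(\log n)^{2d+1}$, with a sufficiently large constant. Then two of these potentials share a pattern. For $n\ge n_0$, their laws for $X_1,\dots,X_n$ are within $1/2$ in total variation. Under one of them, any estimator has error at least $ch^m/4$ with probability at least $1/4$. $\square$
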